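# Approximating overlapping correlation clustering: two labels per object versus three

Claude

*Autonomous unpublished manuscript*

**Abstract** In overlapping correlation clustering, every object receives at most $p$ labels. The similarity of two label sets, measured by the set-intersection indicator or by the Jaccard coefficient, should match a given similarity of the two objects. We ask how large $p$ can be before the constant-factor approximability of the case $p=1$ is lost, and we answer this question when the total number of labels is unrestricted. For $p=2$ we give a deterministic polynomial-time constant-factor approximation, for both measures and arbitrary similarities in $[0,1]$. The constant and the exponent are large. For every fixed $p\ge3$ it is NP-hard to decide whether the optimum is zero, so no approximation ratio is achievable unless P = NP. The only exception is the Jaccard measure with 0–1 similarities, where overlaps never lower the optimum. The new case of the hardness result is set intersection with $p=3$: recognizing intersection graphs of three-element sets, not necessarily distinct, is NP-complete. This case was left open by the 1981 results of Poljak, Rödl and Turzík.

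**Keywords** Overlapping clustering · Correlation clustering · Approximation algorithms · Local clique cover

## 1 Introduction

In many clustering applications the number of clusters is large, but each object belongs to very few of them. A paper may combine two research topics, and an animal may move with two herds. Bonchi, Gionis and Ukkonen [7] model such data by *overlapping correlation clustering*. Each object is given at most $p$ labels, and one pays for the difference between the input similarity of two objects and the similarity of their label sets. They prove that the problem is NP-hard and solve it by local search. Their applications to trajectories and to documents both use $p=2$.

For $p=1$ the problem is ordinary correlation clustering, which has constant-factor approximations [1,2,9]. In this paper we ask how much overlap can be allowed before such a guarantee becomes impossible. As in ordinary correlation clustering, we place no bound on the total number of clusters. The answer is as follows.

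| Measure | Similarities | $p\le2$ | fixed $p\ge3$ |
|---|---|---|---|
| Set intersection | binary or fractional | constant factor | no ratio unless P = NP |
| Jaccard | fractional | constant factor | no ratio unless P = NP |
| Jaccard | binary | constant factor | constant factor |

Our contributions are the following.

- We prove that it is NP-complete to decide whether the edges of a graph can be covered by cliques with every vertex in at most three of them (Sect. 3.1). Hardness was known for four or more cliques per vertex, and for three if distinct vertices must lie in distinct sets of cliques [18]. The remaining case is listed as open in [14], and we know of no later solution. The other hardness entries of the table follow from it and from [13].
- We observe that overlaps never help for the Jaccard measure with binary similarities, and that the case $p=2$ is APX-hard for both measures (Sect. 3.2).
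- We give a constant-factor approximation for $p=2$ that covers both measures and fractional similarities (Sect. 4). Its output has at most two labels per object, and it makes no assumption on the sizes of the clusters or of their overlaps.

The algorithm settles a question of complexity and is not meant for practical use. Related work is discussed in Sect. 5 and open problems in Sect. 6.

## 2 Problem definition

The input is a set $V$ of $n$ objects and a similarity $s(u,v)\in[0,1]$ for each unordered pair $uv$ of distinct objects. Two nonempty label sets $K,L$ are compared by a function $H$. This is either the Jaccard coefficient $J(K,L)=|K\cap L|/|K\cup L|$, or the indicator $I(K,L)$, which is 1 if the sets meet and 0 otherwise.

**Problem 1** (OVERLAPPING-CORRELATION-CLUSTERING [7]) Assign to each $v\in V$ a set $\ell(v)$ of between 1 and $p$ labels, so as to minimize
$$\mathrm{cost}(\ell)=\sum_{uv}\bigl|H(\ell(u),\ell(v))-s(u,v)\bigr|.$$

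Following [7], we denote the variants by $(r,H,p)$. Here $r=\mathtt b$ if $s$ takes values in $\{0,1\}$, and $r=\mathtt f$ if fractional values are allowed. We write OPT for the minimum cost.

Throughout, the supply of labels is unlimited. Equivalently, the global bound $k$ of [7] is at least $pn$. A *fresh* label is one that no other object holds.

## 3 Problem characterization

### 3.1 Hardness results

A *$p$-representation* of a graph assigns at most $p$ labels to each vertex, so that two distinct vertices share a label exactly when they are adjacent. Different vertices may receive the same set. An instance of $(\mathtt b,I,p)$ has optimum zero exactly when its graph of similar pairs has a $p$-representation.

**Theorem 1** *Deciding whether a graph has a 3-representation is NP-complete.*

*Proof* Membership in NP is clear. We reduce from satisfiability of formulas in which every clause has three literals and every variable occurs exactly twice positively and twice negatively. This problem is NP-complete [5].

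Arrange the four occurrences of each variable in a cycle with alternating signs, and build the following graph.

- Each occurrence $o$ has a vertex $e_o$.
- Each variable has a vertex $d$, and a vertex $g_{oo'}$ for each of its four pairs $o,o'$ of consecutive occurrences. We join $g_{oo'}$ to $e_o$, $e_{o'}$ and $d$.
- Each clause, with its occurrences numbered $1,2,3$, has vertices $h,w,c_{12},c_{23}$. We join $c_{ij}$ to $e_i$ and $e_j$. We join $h$ to $e_1,e_2,e_3,c_{12},c_{23}$ and $w$.
- Let $X$ consist of all vertices of types $e,d,w$ and one more vertex $x_0$. Let $Y$ consist of all vertices of types $g,c$ and one more vertex $y_0$. We make $X$ and $Y$ cliques.

There are no other edges.

Suppose that the formula has a satisfying assignment, and choose one true occurrence in each clause. Use one label for $X$, one for $Y$, and two labels $\lambda_o,\gamma_o$ for each occurrence $o$.

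- The label $\lambda_o$ goes to $e_o$ and its two neighbors of type $g$. If $o$ is false, it also goes to the vertex $d$ of its variable. If $o$ is chosen, it also goes to the neighbors of $e_o$ of type $c$.
- The label $\gamma_o$ goes to $e_o$ and the vertex $h$ of its clause. If $o$ is chosen, it also goes to the vertex $w$ of its clause. Otherwise it also goes to the neighbors of $e_o$ of type $c$.

The holders of each label form a clique, and no vertex has more than three labels. An edge $g_{oo'}d$ is covered because one of $o,o'$ is false. An edge $hc_{ij}$ is covered because one of $i,j$ is not chosen. All other edges are covered directly by the construction.

Conversely, take a 3-representation. Call a label *outer* if neither $x_0$ nor $y_0$ holds it. Each vertex of $X\cup Y$ has at most two outer labels. An edge that lies neither inside $X$ nor inside $Y$ can be covered only by an outer label.

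The vertex $e_o$ shares an outer label $\gamma_o$ with the vertex $h$ of its clause. Its two neighbors of type $g$ are not adjacent to $h$. Both therefore hold the second outer label of $e_o$, which we call $\lambda_o$.

The four labels $\lambda_o$ of a variable are distinct, since no two of its vertices $e_o$ have the same neighbors of type $g$. Hence the outer labels of $g_{oo'}$ are exactly $\lambda_o$ and $\lambda_{o'}$. The vertex $d$ meets all four of these pairs with at most two labels. So it holds the labels of two opposite occurrences, which are the occurrences of one literal. Declare that literal false.

Suppose that all three occurrences of some clause are false. No vertex of type $c$ is adjacent to a vertex of type $d$, so $c_{12}$ and $c_{23}$ hold none of $\lambda_1,\lambda_2,\lambda_3$. Thus $c_{12}$ holds $\gamma_1,\gamma_2$, and $c_{23}$ holds $\gamma_2,\gamma_3$.

Since $e_1c_{23}$ and $e_3c_{12}$ are non-edges, $\gamma_1,\gamma_2,\gamma_3$ are distinct. They are therefore all the labels of $h$. Each is held by a non-neighbor of $w$, so the edge $hw$ is not covered. This contradiction shows that the assignment is satisfying. □

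**Corollary 1** *Fix $p\ge3$. For each of $(\mathtt b,I,p)$, $(\mathtt f,I,p)$ and $(\mathtt f,J,p)$, deciding whether $\mathrm{OPT}=0$ is NP-hard. Unless P = NP, none of them has a polynomial-time approximation with any finite ratio, even one depending on the input.*

*Proof* For $I$, attach $p-3$ pendant vertices to every vertex of a graph. The new graph has a $p$-representation exactly when the old one has a 3-representation.

For $J$, we use a result of Hliněný and Kratochvíl [13]: it is NP-complete to decide whether the edges of a graph can be *partitioned* into cliques with every vertex in at most three of them. Pendant vertices again extend this to every $p\ge3$.

Set $s=1/(2p-1)$ on edges and $s=0$ on non-edges. Two sets of size at most $p$ have Jaccard coefficient $1/(2p-1)$ exactly when both have size $p$ and they share one label. So a zero-cost labeling gives a partition of the required kind. Conversely, such a partition gives a zero-cost labeling after padding with fresh labels. □

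### 3.2 Connection with non-overlapping clustering

The variant missing from Corollary 1 is settled by min-wise hashing [8].

**Proposition 1** *For every $p$, an instance of $(\mathtt b,J,p)$ has an optimal solution with one label per object.*

*Proof* Take an optimal $\ell$, order the labels uniformly at random, and let each object keep only its first label. Objects $u$ and $v$ keep the same label with probability $J(\ell(u),\ell(v))$. For binary $s$, the cost of a pair is an affine function of this value. So the expected cost of the resulting clustering is $\mathrm{cost}(\ell)$. □

Every approximation algorithm for correlation clustering therefore applies to $(\mathtt b,J,p)$ with the same ratio. We next show that an approximation scheme for $p=2$ is unlikely.

**Proposition 2** *The problems $(\mathtt b,I,2)$ and $(\mathtt b,J,2)$ are APX-hard.*

*Proof* Correlation clustering is APX-hard [9]. For $J$, use the rounding of Proposition 1, which can be derandomized by conditional expectations.

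For $I$, take a correlation clustering instance with $n$ objects. For each object $v$ add a set $T_v$ of $n$ new objects, similar to each other and to $v$ and to nothing else. A clustering of the original objects extends to the new instance at no extra cost.

Conversely, take a labeling of the new instance. Call an original object $v$ *bad* if each of its labels is held by another original object. In that case each member of $T_v$ either misses $v$ or meets another original object, which accounts for $n$ errors. Putting $v$ in a cluster of its own changes fewer than $n$ original pairs. Every other original object has at most one label held by another original object, and we keep only that label, or a fresh one if there is none. The resulting clustering costs no more than the labeling. □

### 3.3 Connection with line graphs

From now on $p=2$. For $J$, a *label set* has one or two elements. For $I$ we require exactly two, since padding with a fresh label does not change the cost.

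Viewing labels as vertices and objects as edges, $(\mathtt b,I,2)$ asks for the nearest line graph of a multigraph. Parallel edges cannot be neglected. For example, two clusters of size $N$ that share half of their members have cost zero. Yet $\Omega(N^2)$ edits are needed to destroy all their induced copies of $K_5$ minus an edge, a graph forbidden in line graphs of simple graphs [3].

Parallel edges are also the main difficulty. Two clusters may coincide except for a tiny part, and then a majority vote over their members cannot tell them apart.

We will apply two facts about simple graphs to a selected subset of the objects. The first is the following form of Whitney's theorem [15,21].

**Whitney's theorem** *Up to renaming the labels, a connected graph has at most two representations as the intersection graph of distinct two-element sets. It has at most one if it has seven or more vertices.*

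The graphs with two representations are the line graphs of the triangle, the triangle with a pendant edge, $K_4$ minus an edge, and $K_4$. The second fact is standard.

**Lemma 1** *Four distinct, pairwise intersecting label sets have exactly one common label, their center. A label set meets all four if and only if it contains the center.*

*Proof* If one of the four sets is a singleton, its label is common. Otherwise they are four pairwise intersecting edges of a simple graph, and so form a star. Any label other than the center lies in at most one of them. A label set without the center therefore meets at most two. □

## 4 An algorithm for two labels per object

**Theorem 2** *With an unrestricted total number of labels, $(\mathtt f,I,2)$ and $(\mathtt f,J,2)$ have deterministic polynomial-time approximation algorithms with ratios $2\cdot10^5$ and $1.2\cdot10^6$, respectively.*

The algorithm first erases input pairs until no small contradiction remains (Sect. 4.1). It then selects pivots, among which no pair is erased (Sect. 4.2). Finally, it labels the pivots without error and labels all other objects from their similarities to pivots (Sect. 4.3). The errors are charged to the erased pairs (Sect. 4.4).

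### 4.1 Rounding and erasing

The possible values of $I$ are $0,1$, and those of $J$ are $0,\frac13,\frac12,1$. Let $\delta$ be the smallest gap between two possible values, so $\delta=1$ or $\delta=\frac16$. Let $m(u,v)$ be a possible value nearest to $s(u,v)$, and put $m(u,u)=1$.

A labeling *errs* on $uv$ if $H(\ell(u),\ell(v))\ne m(u,v)$. Let $\mathrm{err}(\ell)$ be its number of errors, and let $E^*$ be the minimum over all labelings. On every pair $|m-s|\le|H-s|$, so on an erring pair $\delta\le|H-m|\le2|H-s|$. Therefore
$$E^*\le\frac2\delta\,\mathrm{OPT},\qquad \mathrm{cost}(\ell)\le\mathrm{OPT}+\mathrm{err}(\ell).\tag{1}$$

Let $F$ be a set of *erased* pairs. All other pairs, including the diagonal pairs $uu$, are *known*. We use the following terms.

- Distinct objects $u,v$ are *adjacent* if $uv$ is known and $m(u,v)>0$.
- Objects $u,v$ are *distinguished* if there is a witness $y\in V$ such that $uy$ and $vy$ are known and $m(u,y)\ne m(v,y)$.
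- A *model* of $W\subseteq V$ is a labeling of $W$ that errs on no known pair inside $W$ and gives different label sets to distinguished objects. The witnesses need not lie in $W$.
- The set $F$ is *consistent* if every set of at most 16 objects has a model.

**Lemma 2** *A consistent set $F$ with $|F|\le360E^*$ can be found in polynomial time.*

*Proof* Start with $F=\emptyset$ and examine each set $W$ of at most 16 objects. If $W$ has no model, erase a batch of currently known pairs: those inside $W$, and the pairs $uy,vy$ of one witness for each distinguished pair $u,v\in W$. A batch has at most $3\binom{16}2=360$ pairs.

Every labeling of $V$ errs on some pair of the batch, since otherwise its restriction to $W$ would be a model. The batches are disjoint, so there are at most $E^*$ of them. Erasing only removes requirements on models, so $F$ is consistent after one pass. □

We now fix a consistent $F$ and construct a labeling with at most $271|F|$ errors. Let $f(u)$ be the number of erased pairs that contain $u$.

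### 4.2 Selecting pivots

We maintain disjoint sets $P$ of *pivots* and $A$ of *active* objects. The invariant is that each pivot forms a known and distinguished pair with every other member of $P\cup A$.

A *quad* is a set of four pairwise adjacent pivots. An object $u\in P\cup A$ *sees* a quad $Q$ if it is equal or adjacent to each member of $Q$. By the invariant and Lemma 1, in every model of $Q\cup\{u\}$,
$$u\text{ sees }Q\quad\Longleftrightarrow\quad u\text{ holds the center of }Q.\tag{2}$$

A pivot is *open* if it lies in no quad. An open pivot sees no quad, since otherwise it would form a quad with three of its members.

A known pair $uv$ of distinct active objects is *exposed* if at least one of the following holds:

(a) $u$ and $v$ are adjacent and see no common quad;

(b) $u$ and $v$ are adjacent to a common open pivot;

(c) $H=J$ and $m(u,v)=1$.

These are the pairs whose values the current pivots may fail to enforce. Two active objects are *close* if their pair is erased, or they are not distinguished, or they satisfy (a). This relation is symmetric and reflexive.

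**Algorithm 1** `SelectPivots`

```
1: A ← V;  P ← ∅
2: while some pair is exposed do
3:     let v ∈ A lie in the largest number Δ of exposed pairs,
       and let B be the set of its Δ partners in these pairs
4:     choose t ∈ B such that at least Δ/15 objects u ∈ B
       are close to t and have f(u) ≥ f(t)
5:     drop every u ∈ A for which ut is erased
6:     merge into t every u ∈ A \ {t} not distinguished from t
7:     move t from A to P
8: drop all remaining objects of A
```

Dropped and merged objects leave $A$, so lines 5 and 6 maintain the invariant. For a dropped object $v$, let $P_v$ be the set of pivots at the moment it is dropped. We first show that line 4 can be carried out.

**Lemma 3** *The set $B$ contains at most 15 objects of which no two are close. Consequently, an object $t$ as in line 4 exists.*

*Proof* For $w\in P\cup A$, let $N_w$ be the set of active neighbors of $w$ that see no quad seen by $w$. We claim that among any three objects $u_1,u_2,u_3\in N_w$, two are close.

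Suppose not. Then their three pairs are known and distinguished, and for each adjacent pair we can choose a quad that both objects see. Take a model of $w,u_1,u_2,u_3$ and these quads, which together have at most 16 objects.

Two of the $u_i$, say $u_1$ and $u_2$, hold the same label $a$ of $w$. They are adjacent, so both hold the center of their chosen quad $Q$. Being distinguished, they share only one label. Thus $a$ is that center, and $w$ sees $Q$ by (2). This contradicts $u_1\in N_w$ and proves the claim.

The partners of $v$ of type (a) lie in $N_v$. Those of type (b) lie in the sets $N_w$, where $w$ is an open pivot adjacent to $v$. There are at most six such pivots: in a model of $v$ and seven of them, four would share a label and form a quad. Any two partners of type (c) receive the same set in a model of them and $v$, so they are not distinguished. The bound is therefore $2+6\cdot2+1=15$.

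Now repeatedly take an object of $B$ with the least value of $f$, and remove from $B$ all objects close to it. No two of the objects taken are close, so there are at most 15 rounds. One round removes at least $\Delta/15$ objects, and the object taken in that round serves as $t$. □

Call a pair *lost* if it is exposed just before a step that drops one of its objects.

**Lemma 4** *At most $270|F|$ pairs are lost.*

*Proof* Line 8 loses no pair. Line 5 drops at most $f(t)$ objects, each in at most $\Delta$ exposed pairs. By the choice of $t$, the number of pairs it loses is at most
$$\Delta f(t)\le15\sum_{u\text{ close to }t}f(u).\tag{3}$$

We show that each $u$ occurs in this sum in at most nine iterations. If $ut$ is erased, or $u$ and $t$ are not distinguished, then $u$ leaves $A$ in that iteration. This happens at most once.

Suppose that $ut$ satisfies (a) in nine iterations. In a model of $u$ and the nine pivots, five of the pivots hold the same label of $u$. When the last of these five was chosen, the other four formed a quad seen by both it and $u$. This contradicts (a).

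Summing (3) over all iterations gives at most $15\cdot9\sum_uf(u)=270|F|$. □

### 4.3 Labeling the objects

Let $P$ now be the final set of pivots. Connectivity in $P$ refers to adjacency. In any model of a subset of $P$, different connected components use disjoint labels. Also, no object has three pairwise non-adjacent neighbors in $P$, since these four objects would have no model.

**Lemma 5** *Up to renaming the labels, a connected set $W\subseteq P$ has at most two models. It has at most one if $|W|\ge7$.*

*Proof* A model gives distinct sets to distinct pivots, so for $I$ this is Whitney's theorem.

For $J$, the value $\frac13$ forces two sets of size two, and the value $\frac12$ forces two sets of different sizes. If $\frac13$ occurs in $W$, connectivity therefore determines all sizes. Pad the singletons with fresh labels and apply Whitney's theorem. The padding can be undone uniquely, because the original label of a singleton is also held by a neighbor.

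If $\frac13$ does not occur, no two sets of size two meet. The sets of a model are then among $\{a\},\{a,b\},\{b\}$ for some labels $a,b$. Hence $|W|\le3$, and there are at most two models. □

Given the label set $\ell(t)$ of a pivot $t$, say that a label set $L$ for an object $v$ *fits* $t$ if
$$L\ne\ell(t)\quad\text{and}\quad H(L,\ell(t))=m(v,t).$$

**Lemma 6** *Let $C\subseteq P$ be connected, with $|C|\ge7$ and a model $\ell$. Let $v\notin C$ form a known and distinguished pair with each member of a set $D\subseteq C$. Then some label set for $v$ fits all of $D$. If $v$ is adjacent to a pivot $z\notin C$ with no neighbor in $C$, this set can be chosen to contain a label not used on $D$.*

*Proof* Call a label set *allowed* if there is no such $z$, or if the set contains a label not used on $D$. Suppose that no allowed set fits all of $D$. Then $v$ has a neighbor $t_0\in D$, since otherwise a set of fresh labels would fit.

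We build a set $W\subseteq D$, starting from $\{t_0\}$. For each $a\in\ell(t_0)$ we define at most two *candidates*.

1. If some neighbor $t_a\in D$ of $v$ does not hold $a$, add one such $t_a$ to $W$. The candidates are the sets $\{a,x\}$ with $x\in\ell(t_a)$.
2. Otherwise the candidates are $\{a,*\}$, where $*$ is fresh, and also $\{a\}$ if $H=J$.

For each allowed candidate, add to $W$ a member of $D$ that it does not fit. Then $|W|\le7$, and no allowed candidate fits all of $W$.

A member of $W$ that is not adjacent to $v$ must meet a candidate. It is therefore adjacent to $t_0$ or to some $t_a$. So every component of $W$ contains a neighbor of $v$, and there are at most two components.

Enlarge each component to a connected subset of $C$ with seven members. Their union $W'$ has at most 14 members. By Lemma 5, it has only one model up to renaming.

Take a model of $W'\cup\{v\}$, together with $z$ if it exists. Rename its labels so that it agrees with $\ell$ on $W'$ and its other labels are not used by $\ell$. The set $L$ that it gives to $v$ fits all of $W$. It is allowed, because a label shared with $z$ is not used on $W'$, and hence not on $C$.

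Choose $a\in L\cap\ell(t_0)$. In case 1, $L$ also meets $\ell(t_a)$, so it is an allowed candidate, a contradiction. In case 2, the same contradiction arises if $L=\{a\}$.

It remains to consider $L=\{a,x\}$ in case 2. No non-neighbor of $v$ in $W$ holds $x$. No neighbor in $W$ holds $x$ either, as its set would equal $L$. Thus the allowed candidate $\{a,*\}$ fits all of $W$, again a contradiction. □

**Lemma 7** *In polynomial time we can label the pivots and the dropped objects so that:*

*(i) the labeling of $P$ is a model;*

*(ii) for each dropped $v$, the set $\ell(v)$ fits all of $P_v$;*

*(iii) each label of a dropped $v$ is either used on $P_v$ or fresh.*

*Proof* Let $C$ be a component of $P$, and let $v$ be a dropped object with a neighbor in $P_v\cap C$. Say that a model of $C$ *suits* $v$ if some label set for $v$ fits all of $P_v\cap C$. If $v$ also has a neighbor in $P_v\setminus C$, we require this set to contain a label not used on $P_v\cap C$. We show that $C$ has a model that suits every such $v$.

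If $|C|\ge7$, start from a model of a connected subset with seven members. Add the other pivots one at a time, keeping the set connected and applying Lemma 6 with $D$ equal to the current set. A further application, with $D=P_v\cap C$, shows that the resulting model suits $v$.

If $|C|\le6$, then $C$ has one or two models up to renaming. Suppose that each fails to suit some object. Take $C$, these one or two objects $v$, and for each of them a neighbor in $P_v\setminus C$ if there is one. This set has at most ten members, so it has a model. The restriction of that model to $C$ suits all the chosen objects, a contradiction.

Use disjoint labels for different components. This gives (i). For a dropped $v$, its neighbors in $P_v$ lie in at most two components.

- If there are no such neighbors, give $v$ fresh labels.
- If they lie in one component $C$, take a set that fits all of $P_v\cap C$. Replace its labels that are not used on $P_v\cap C$ by fresh ones.
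- If they lie in two components $C_1,C_2$, each $C_i$ supplies a fitting set of size two with exactly one label $a_i$ used on $P_v\cap C_i$. Give $v$ the set $\{a_1,a_2\}$.

In each case (ii) and (iii) hold. All choices can be found by enumeration, since a small component has at most two models and an object has $O(n^2)$ essentially different label sets. □

Finally, an object merged into $t$ receives $\ell(t)$. This completes the labeling $\ell$.

### 4.4 Counting the errors

**Lemma 8** *The labeling $\ell$ errs only on erased pairs and lost pairs.*

*Proof* We first note that
$$\text{if }u\text{ was active while }t\text{ was a pivot, then }\ell(u)\text{ fits }t.\tag{4}$$
If $u$ later became a pivot or was dropped, this follows from Lemma 7. If $u$ was merged into $t'$, then $\ell(u)=\ell(t')$. Moreover $m(u,t)=m(t',t)$, because both pairs are known and $u,t'$ are not distinguished. So (4) follows from Lemma 7(i).

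Let $uv$ be known and not lost, and suppose that $v$ left $A$ no later than $u$.

Suppose first that $v$ became the pivot $t$ or was merged into $t$. Then $u$ survived line 5 of that iteration, so $ut$ is known. If $u$ remained active, (4) gives $H(\ell(u),\ell(t))=m(u,t)$. If $u=t$ or $u$ was merged into $t$, both sides of this equation are 1. Since $v$ and $t$ are not distinguished, $m(u,t)=m(u,v)$. As $\ell(v)=\ell(t)$, there is no error on $uv$.

Now suppose that $v$ was dropped. Quads and open pivots will refer to $P_v$. The pair $uv$ was not exposed, and by (4) both $\ell(u)$ and $\ell(v)$ fit all of $P_v$.

Let $t\in P_v$ be adjacent to both $u$ and $v$. Since (b) fails, $t$ lies in a quad $Q_t$. In any model of $Q_t\cup\{u\}$, the object $u$ holds exactly one label of $t$. By (2), this label is the center of $Q_t$ precisely when $u$ sees $Q_t$. The same is true for $v$. We conclude:

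(∗) The objects $u$ and $v$ hold the same label of $t$ under $\ell$ if and only if they do so in any model of $Q_t\cup\{u,v\}$.

*Case $m(u,v)=0$.* By Lemma 7(iii), a label common to $\ell(u)$ and $\ell(v)$ would be held by some $t\in P_v$. This pivot would be adjacent to both. By (∗), $u$ and $v$ would share a label in a model, which is impossible. So $\ell(u)$ and $\ell(v)$ are disjoint.

*Case $m(u,v)>0$.* Since (a) fails, $u$ and $v$ see a common quad $Q$. Under $\ell$, both hold its center $b$. This completes the proof for $I$.

For $J$, the failure of (c) gives $m(u,v)\ne1$. In any model of $Q\cup\{u\}$, the set of $u$ is a singleton exactly when its four similarities to $Q$ all equal $\frac12$. The same holds for $v$. So $\ell(u)$ and $\ell(v)$ have the same sizes as in a model of $Q\cup\{u,v\}$.

In that model the two sets are distinct and meet. The Jaccard coefficient of distinct, intersecting label sets is determined by their sizes. Hence there is no error unless $\ell(u)=\ell(v)$, and in that event both sets have size two.

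Suppose that $\ell(u)=\ell(v)=\{b,x\}$. By Lemma 7(iii), some $t\in P_v$ holds $x$. It does not hold $b$, since $\ell(t)\ne\ell(v)$, and so it does not see $Q$.

Take a model of $Q\cup Q_t\cup\{u,v\}$, a set of at most ten objects. There $u$ and $v$ share the center of $Q$. By (∗) they also share a label of $t$, which by (2) is not that center. Their sets are then equal, contradicting $m(u,v)\ne1$. □

*Proof of Theorem 2* Lemmas 2, 4 and 8 give
$$\mathrm{err}(\ell)\le271|F|\le97{,}560\,E^*.$$
By (1), $\mathrm{cost}(\ell)\le(1+195{,}120/\delta)\,\mathrm{OPT}$, which gives the two stated ratios. Algorithm 1 makes at most $n$ iterations, each in polynomial time. The most expensive step is the pass over the sets of at most 16 objects in Lemma 2. □

## 5 Related work

### 5.1 Correlation clustering

Bansal et al. [2] gave the first constant-factor approximation for $p=1$, using disjoint inconsistent triangles as a lower bound. Better ratios followed from linear programming [9] and pivoting [1], and recent work brings the ratio for binary inputs below 1.4 [12].

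Veldt [20] first marks a set of pairs that meets every inconsistent triangle, and then charges a pivot algorithm to the marked pairs. Our division into erasing and pivoting follows that plan. For $p=1$, a single pivot settles a cluster. With overlaps several pivots may be needed, which is the reason for quads and exposed pairs.

### 5.2 Overlapping clustering

Problem 1 is due to Bonchi et al. [7], whose inapproximability result for set intersection uses a bound on the total number of labels that is part of the input. Li et al. [17] study the model through its connection with edge clique covers. Bentert et al. [4] obtain a 7-approximation on complete inputs for a different model, in which vertices may be split and each split is charged in the objective. In Problem 1 overlaps are free, but their number at each object is capped.

### 5.3 Set representations of graphs

Graphs with a 2-representation have a finite list of forbidden induced subgraphs [6] and can be recognized in polynomial time. Poljak et al. [18] proved NP-completeness for every fixed $p\ge4$, and for $p=3$ with distinct sets; see also [14, Corollary 2]. In the proof of Theorem 1, the two large cliques leave two labels per vertex for the edges between them. Such bipartite structures were studied by Prisner [19] under the name of line bigraphs.

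For line graphs of simple graphs, Eiben and Lochet [11] give a polynomial kernel for edge deletion. They too begin with a greedy packing of obstructions and use Whitney's theorem. Kandanaarachchi et al. [16] compute a nearest line graph by integer programming. Building a representation one vertex at a time, as in Lemma 7, is familiar from the recognition algorithm of Degiorgi and Simon [10].

## 6 Conclusions and future work

With an unrestricted supply of labels, overlapping correlation clustering has a constant-factor approximation for two labels per object. For three or more it has no approximation unless P = NP, except for the Jaccard measure with binary similarities, where overlaps are of no use.

Two questions remain open. First, our ratios and running time are very large, and it would be useful to have a fast algorithm with a small ratio for $p=2$. Second, Theorem 2 does not cover a prescribed total number $k<2n$ of labels. We do not know whether a constant factor is achievable for $p=2$ when such a bound is part of the input.
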